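# Burn-in and Thinning Are Optimal for Extracting Independent Samples from High-Dimensional Gaussian Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator designed for independent data can be run on a Markov trajectory once the trajectory has been converted into a sample that is nearly i.i.d. in total variation. For Gaussian Glauber dynamics on $p$ nodes with Dobrushin radius $r<1$, Tirukkonda, Rayas and Dasarathy showed that burn-in and thinning produce $m\le p$ such samples, with error $\varepsilon$, in observation time $O(m\log(p/\varepsilon)/(1-r))$. We prove that no procedure improves on this by more than a universal constant, provided $r\ge 1/2$ and this time is at most a fixed small power of the permitted degree. The procedure may be nonlinear, randomized and computationally unbounded, and it may use every update. Below a constant multiple of $m\log p/(1-r)$, its error is at least $1-e^{-\sqrt p}$. Comparing Kullback–Leibler divergences between pairs of models cannot detect the logarithm. Our proof hides the slow modes of the chain, which forces every procedure to act on them almost linearly. Analytic continuation then shows that an accurate procedure would also have to decorrelate modes that are slower, by a factor of order $\log(p/\varepsilon)$, than any in the model class.

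## 1 Introduction

Tirukkonda, Rayas and Dasarathy [1] give two methods for learning a Gaussian graphical model from one Glauber trajectory. The statistically stronger one, BTR-GL, is a black-box reduction. It discards an initial segment, keeps widely spaced states, and passes them to a learner built for i.i.d. data. Its analysis rests on a decoupling theorem: the retained states are jointly close in total variation to a product sample. Each retained state costs time of order $\log(p/\varepsilon)/(1-r)$, where one unit of time is one update per node.

The logarithm looks avoidable, because thinning discards almost all of the data. When the graph is empty it is avoidable. Taking the $k$th value seen at every node as the $k$th sample needs total time only $O(m+\log(p/\varepsilon))$. We ask whether a better use of the trajectory can remove the logarithm for interacting models too.

**A lower bound for every reduction.** We show that it cannot. In high dimension, the least observation time from which any procedure can produce $m$ samples with total variation error $\varepsilon$ is
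$$
\Theta\Big(\frac{(m-1)\log(p/\varepsilon)}{1-r}\Big)\ \text{ from a stationary start},\qquad
\Theta\Big(\frac{m\log(p/\varepsilon)}{1-r}\Big)\ \text{ from a cold start}.
$$
Thus the burn-in length and the thinning gap of [1] are optimal in $p$, $\varepsilon$ and $r$ simultaneously. The hard models are disjoint unions of signed cliques, and they satisfy all the assumptions of [1].

**Why divergences miss the logarithm.** A stationary trajectory of length $(m-1)/(1-r)$ already separates every pair of models, in KL divergence, at least as well as $m$ independent samples do (Theorem 3). Applying the data processing inequality to pairs therefore cannot prove our bound. We use analytic continuation in the relaxation rate instead.

**Scope.** The lower bound requires the permitted degree $d$ to be at least a fixed power of $m\log(p/\varepsilon)/(1-r)$. Without a degree constraint, it covers $m$ and $1/(1-r)$ up to a small power of $p$. If these two quantities and $\log(1/\varepsilon)$ are polylogarithmic in $p$, then polylogarithmic degree suffices.

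Our results concern the decoupling step, and are not lower bounds for graph recovery. The sample size $m>d$ used when BTR-GL calls DICE [5] lies outside the range above. There we prove only the bound $\Omega(m/(1-r))$.

## 2 Preliminaries & Problem Statement

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Total variation takes values in $[0,1]$. Throughout, $r\in[1/2,1)$ and $\alpha=1-r$.

### 2.1 The Model Class & The Dynamics

Let $\mathcal M_{p,d}(r)$ be the set of symmetric $p\times p$ matrices $\Theta$ with unit diagonal, at most $d$ nonzero off-diagonal entries per row, and
$$
\max_i\sum_{j\ne i}|\Theta_{ij}|\le r .
$$
Such a matrix satisfies $\alpha I\preceq\Theta\preceq 2I$. Put $\Sigma=\Theta^{-1}$ and $\pi_\Theta=\mathcal N(0,\Sigma)$.

In the Glauber dynamics $X(t)$, each node has an independent Poisson clock of rate one. When the clock at $i$ rings,
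$$
X_i\leftarrow-\sum_{j\ne i}\Theta_{ij}X_j+\xi ,
$$
where $\xi$ is a fresh standard normal variable. Let $P_\Theta^T$ be the law of $(X(t))_{0\le t\le T}$ when $X(0)\sim\pi_\Theta$.

### 2.2 The Simulation Problem

A *simulator* is a Markov kernel $R$ from trajectories to $\mathbb R^{p\times m}$. It may depend on $p,d,r,m,\varepsilon$ and $T$, but not on $\Theta$. The best achievable error is the Le Cam deficiency [10]
$$
\delta_m(T)=\inf_R\ \sup_{\Theta\in\mathcal M_{p,d}(r)}\big\|RP_\Theta^T-\pi_\Theta^{\otimes m}\big\|_{\rm TV},
$$
which is nonincreasing in $T$.

Let $T_*^{\rm stat}(m,\varepsilon)$ be the infimum of the times $T$ at which some simulator has error at most $\varepsilon$ for every $\Theta$. Define $T_*^{\rm cold}(m,\varepsilon)$ in the same way, except that the guarantee must hold from every deterministic start $x$ with $x^\top\Theta x\le p/\varepsilon$.

## 3 Related Work

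**Learning from Glauber dynamics.** The subject began with Bresler, Gamarnik and Shah [4] for Ising models. For Gaussian models, the closest work is [1], whose upper bound we match. Shen, Wu, Majid and Moitra [2] and Tirukkonda and Dasarathy [3] recover the graph without waiting for the chain to mix. The information-theoretic lower bounds in [1, 2] concern graph recovery and use Fano's inequality. They do not address how quickly independent samples can be extracted.

**Thinning and sampling from unknown chains.** For estimating expectations, thinning is inefficient unless processing a sample is costly [6, 7]. Our result shows that for producing independent samples it is order-optimal. Sampling from an unknown finite chain by observing it has also been studied [8, 9], with guarantees and obstructions that depend on hitting times or on the number of states. A lower bound on the mixing time constrains only procedures that output states of the chain.

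**Limits of reductions.** Axelrod, Garg, Han, Sharan and Valiant [11] bound the deficiency between i.i.d. samples of different sizes. Our passage from one block to many follows their method of comparing Bayes risks in product models. Chewi, de Dios Pont, Li, Lu and Narayanan [12] obtain a logarithm of the dimension in query lower bounds for Gaussian sampling. They too use a hidden random basis to reduce general algorithms to linear ones, although their observation model and proof are different.

**Tools.** Hermite expansions of spiked likelihood ratios come from the low-degree method [13]. We sum ours by Euler's method [17]. Propagation of smallness for analytic functions was used for population recovery in [14, 15].

## 4 Observation Time Lower Bounds

### 4.1 Intuition

This subsection is heuristic. Along a delocalized eigenvector of $\Theta$ with eigenvalue $\theta$, the trajectory resembles an Ornstein–Uhlenbeck process with correlation $e^{-\theta|t-t'|}$. If a simulator acts linearly on this process, its $m$ outputs have normalized covariance
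$$
A(\theta)=\sum_{a,b}e^{-\theta|t_a-t_b|}g_ag_b^\top
$$
for some times $t_a$ and weights $g_a\in\mathbb R^m$.

A model can have polynomially many slow modes, each with an unknown rate in $[\alpha,3\alpha/2]$. Error $\varepsilon$ therefore forces $A(\theta)$ to lie within $e^{-L}$ of the identity on this interval, with $L\asymp\log(p/\varepsilon)$. Since $A$ is analytic in the right half-plane, it stays near the identity down to $\theta\asymp\alpha/L$. At that rate, a path of length $T$ contains only about $T\alpha/L$ uncorrelated values. Hence $T\gtrsim mL/\alpha$.

The main work is to handle nonlinear simulators, with accuracy $e^{-L}$ far below any inverse power of the degree.

### 4.2 The Hard Ensemble

A *block* has the $2n$ sites $[n]\times\{1,2\}$. Its *label* $z=(\gamma,s)$ is uniform on $\{1,2\}^n\times\{\pm1\}^{2n}$. The label determines two cliques, $V_1=\{(i,\gamma_i):i\in[n]\}$ and its complement $V_2$. Given a rate $\theta$, put $\rho=1-\theta$ and $\beta=\rho/(n-1)$. Set
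$$
\Theta_{vw}=-\beta s_vs_w\qquad\text{for distinct $v,w$ in the same clique},
$$
and set all other off-diagonal entries to zero.

For $j=1,2$, the unit vector $u_j=n^{-1/2}(s_v\mathbf 1\{v\in V_j\})_v$ is an eigenvector with eigenvalue $\theta$. All other eigenvalues equal $1+\beta$. We use rates in
$$
J=[\alpha,3\alpha/2].
$$
A hard model is a disjoint union of blocks and isolated nodes. It has degree $n-1$ and variances in $[1,2]$. Its edge strengths agree up to a factor of two and satisfy $(n-1)\beta_{\max}\le r$.

For an output $Y\in\mathbb R^{2n\times m}$ on a block, put $y_j=Y^\top u_j$ and define the test statistic
$$
\Psi_\theta(z,Y)=\frac1m\operatorname{tr}\big[(\theta y_1y_1^\top-I)(\theta y_2y_2^\top-I)\big].
$$
It has mean zero for an i.i.d. sample. Because the partition is hidden, a simulator must treat the two cliques alike. This will turn the mean of $\Psi_\theta$ into a squared covariance error.

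### 4.3 Main Results

**Theorem 1 (Lower bound for all simulators).** *There are universal constants $c,C>0$ with the following property. Let $m\ge2$ and $\varepsilon\in(0,1/2]$, put*
$$
T_0=\frac{m\log(p/\varepsilon)}{1-r},
$$
*and suppose that $T_0^C\le d<p$. Then*
$$
\delta_m(cT_0)>\varepsilon
\qquad\text{and}\qquad
\delta_m\Big(\frac{c\,m\log p}{1-r}\Big)\ge1-e^{-\sqrt p}.
$$

**Theorem 2 (Optimality of burn-in and thinning).** *There are universal constants $c',C'>0$ such that, if $m\ge1$, $\varepsilon\in(0,1/4]$ and $T_0^{C'}\le d<p$, then*
$$
c'\,\frac{m-1}{m}\,T_0\le T_*^{\rm stat}(m,\varepsilon)\le4\,\frac{m-1}{m}\,T_0,
\qquad
c'\,T_0\le T_*^{\rm cold}(m,\varepsilon)\le4\,T_0 .
$$
*Burn-in and thinning attain the upper bounds.*

The upper bounds are the decoupling theorem of [1], written in continuous time. We include a short proof to obtain a universal constant.

**Theorem 3 (What pairwise divergences give).** *Let $1\le d<p$.*

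*(a) If $T\ge(m-1)/(1-r)$, then for all $\Theta,\Theta'\in\mathcal M_{p,d}(r)$,*
$$
D_{\rm KL}(P^T_\Theta\,\|\,P^T_{\Theta'})\ge D_{\rm KL}(\pi_\Theta^{\otimes m}\,\|\,\pi_{\Theta'}^{\otimes m}).
$$

*(b) For $m$ larger than a universal constant, $T_*^{\rm stat}(m,1/4)=\Omega(m/(1-r))$.*

**Remark 1.** Theorem 1 already has content at $m=2$. In the stated range, producing two independent samples from a stationary path takes as long, up to a constant, as waiting for the chain to mix.

**Remark 2.** The simulator may be told which nodes form each block. We have not optimized the exponent $C$.

**Proof strategy.** We fix a simulator on one block and study the mean of $\Psi_\theta$ as a function of $\theta$. On $J$, this mean agrees up to $e^{-L}$ with a function that is analytic on a disc reaching almost to $\theta=0$. On the whole disc, that function is close to the squared covariance error of a linear procedure. The second approximation needs only constant accuracy, which is what allows small blocks. Continuation to $\theta\asymp\alpha/L$ then contradicts a dimension count. Independent blocks amplify the resulting bias.

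The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 5 Discussion

In the range of Theorem 2, the cost of decoupling found in [1] cannot be reduced by any other reduction that is accurate in total variation. A faster method must work with the dependent data directly, as in [2, 3], or settle for a weaker notion of closeness.

We do not determine the sharp leading constant. Nor do we determine the smallest degree, as a function of $m$, at which the logarithm becomes necessary.

## Appendix A: Proofs of Theorems

### A.1 The One-Block Bound: Statement & Proof

For a parameter $L$, put $\Lambda=mL/\alpha$ and define the compact convex set
$$
\mathcal Y=\{Y\in\mathbb R^{2n\times m}:\ \max_{v,k}|Y_{vk}|\le\Lambda,\ \ \|Y\|^2\le10n\}.
$$
Let $R$ be a simulator on one block with values in $\mathcal Y$. Write $h_R(\theta)$ for the mean of $\Psi_\theta(z,Y)$ when $z$ is uniform and $R$ is applied to a stationary trajectory of the model $(\theta,z)$.

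**Proposition 4.** *There are universal constants $c_*,C_*,L_0>0$ such that, if $m\ge2$, $L\ge L_0$, $T=c_*\Lambda$ and $\Lambda^{C_*}\le n\le e^L$, then every such simulator satisfies*
$$
\sup_{\theta\in J}|h_R(\theta)|>e^{-L}.
$$

**Constants.** Lemmas 4 and 6 below supply absolute constants $C_0$ and $c_0$. Fix $K\ge1$ with $8000e^{-c_0K}\le10^{-5}$, and fix $c_1\in(0,1/16]$ with $C_0\sqrt{c_1}\le10^{-4}$. Put
$$
c_*=c_1/K,\qquad \sigma=K\alpha/L,\qquad\text{so that}\qquad T=c_1m/\sigma .
$$
Take $L_0$ large. In particular, we may assume $\sigma\le\min(c_1,\alpha/2)$. Then $T\ge1$, and each of $m$, $L$, $T$, $1/\sigma$ is at most $\Lambda$.

The symbol $\mathrm{poly}$ denotes $\Lambda$ raised to an absolute power, which may change from line to line but never depends on $C_*$. We choose $C_*\ge4$ last, to make every term $\mathrm{poly}/\sqrt n$ as small as needed.

On $\mathcal Y$ we have $|y_j|^2\le10n$, so $|\Psi_\theta|\le n^3$ for $\theta\in J$. Complex rates will range over the disc
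$$
\Omega=\{\theta\in\mathbb C:\ |1-\theta|<1-\sigma/2\},
$$
on which $|\rho|<1$, $|\theta|<2$ and $\operatorname{Re}\theta>\sigma/2$.

**Recorded values.** A trajectory consists of the clock rings in $[0,T]$ and a vector $x=(x_a)$. This vector lists the initial value at each site and the value written at each update. The value $x_a$ has a site $v(a)$ and a birth time $t_a\in[0,T]$. Its lifetime $\ell_a$ is the time until the next ring at $v(a)$, where the clocks continue after $T$. We write $a\in v$ when $v(a)=v$.

Let $\mathcal G$ be the event that each site has at most $\Lambda^2$ recorded values. The Poisson Chernoff bound gives
$$
\mathbb P(\mathcal G^c)\le2n\,e^{2\Lambda+1-\Lambda^2}\le\tfrac12n^{-3}e^{-L}. \tag{1}
$$

**The reference measure.** Under $\mathbb E_0$, the label is uniform, the clocks are as usual, the entries of $x$ are independent standard normals, and $Y$ is the output of $R$. This is the model with $\theta=1$. Under $\mathbb E_0$, *the label is independent of the clocks, $x$ and $Y$.* For a random $m\times m$ matrix $M$, put
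$$
\|M\|_\circ^2=\tfrac1m\,\mathbb E_0\big[\mathbf 1_{\mathcal G}\|M\|_F^2\big].
$$

For values at distinct sites with $t_a\le t_b$, define
$$
\chi_{ab}(\theta)=\chi_{ba}(\theta)=
\begin{cases}
\rho, & t_b<t_a+\ell_a,\\
\rho^2e^{-\theta(t_b-t_a-\ell_a)}, & t_b\ge t_a+\ell_a .
\end{cases}
$$
Let $Y_v\in\mathbb R^m$ be row $v$ of $Y$, written as a column. Set
$$
B_j=\frac\theta n\sum_{v\in V_j}Y_vY_v^\top-I,\qquad
Z_j(\theta)=B_j+\frac1{n^2}\sum_{\substack{v,w\in V_j\\ v\ne w}}Y_vY_w^\top\sum_{a\in v,\,b\in w}\chi_{ab}\,x_ax_b ,
$$
and
$$
A(\theta)=\sum_{a,b:\ v(a),v(b)\in V_1}e^{-\theta|t_a-t_b|}g_ag_b^\top,\qquad g_a=\frac{x_aY_{v(a)}}n .
$$

We use six lemmas. The first two serve to prove the third.

**Lemma 1 (Covariance of the recorded values).** *Given the clocks and the label, the model with rate $\theta\in J$ has $x\sim\mathcal N(0,I+\Delta^s)$, where $\Delta^s_{ab}=s_{v(a)}s_{v(b)}\Delta_{ab}(\theta)$. The matrix $\Delta$ does not depend on $s$ and vanishes between different cliques. Its entries extend analytically to $\Omega$, where $|\Delta_{ab}|\le4\Lambda/n$. For every $\theta\in\Omega$, every fixed partition, and distinct sites $v,w$ in the same clique,*
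$$
\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_{a\in v,\,b\in w}|n\theta\Delta_{ab}-\chi_{ab}|^2\Big]\le\frac{\mathrm{poly}}n .
$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. For a symmetric $N\times N$ matrix $\Delta$, put $H_0=1$ and
$$
H_k(\Delta)=\frac1{2^kk!}\sum_{a_1,\dots,a_{2k}}\Delta_{a_1a_2}\cdots\Delta_{a_{2k-1}a_{2k}}\,\frac{\partial_{a_1}\cdots\partial_{a_{2k}}\varphi}{\varphi}.
$$
Let $\mathrm{LR}_\Delta$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\mathcal N(0,I)$. It need not be square integrable, so we sum its Hermite series with weights.

**Lemma 2 (Summing the Hermite series).** *For every sufficiently small $\lambda>0$, there are weights $1=\mathsf w_0\ge\mathsf w_1\ge\dots\ge\mathsf w_D\ge0$, with $D=\lceil\lambda^{-8}\rceil$ and $\mathsf w_2\ge1-e^{-1/\lambda}$, such that*
$$
\Big\|\mathrm{LR}_\Delta-\sum_{k\le D}\mathsf w_kH_k(\Delta)\Big\|_{L^1(\varphi)}\le e^{-1/\lambda}
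$$
*for all $N$ and all real symmetric $\Delta$ with $I+\Delta\succeq\lambda I$ and $\|\Delta\|_F\le1/\lambda$.*

**Lemma 3 (Linearization).** *There is a function $f$, analytic on $\Omega$, such that $|f-h_R|\le e^{-L}$ on $J$ and*
$$
\Big|f(\theta)-\tfrac1m\mathbb E_0\big[\mathbf 1_{\mathcal G}\operatorname{tr}\big(Z_1(\theta)^2\big)\big]\Big|\le\frac{\mathrm{poly}}{\sqrt n}\qquad(\theta\in\Omega).
$$

**Lemma 4 (Passing to the exponential kernel).** *For an absolute constant $C_0$ and all $\theta\in\Omega$,*
$$
\|Z_1(\theta)-(A(\theta)-I)\|_\circ\le C_0\sqrt{c_1}\,\frac{|\theta|}\sigma+\frac{\mathrm{poly}}n .
$$

**Lemma 5 (Two deterministic bounds).** *For any times $t_a\in[0,T]$ and vectors $g_a\in\mathbb R^m$:*

*(a) $\|A(\theta)\|_F\le8(|\theta|/\sigma)^2\,\|A(\sigma)\|_F$ for all $\theta\in\Omega$;*

*(b) $\|A(2\sigma)-\frac32A(\sigma)+\frac12I\|_F^2\ge\frac14(m-1-4\sigma T)$.*

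**Lemma 6 (Propagation of smallness).** *There is an absolute constant $c_0>0$ with the following property. If $F$ is analytic on $\Omega$, $|F|\le1$ on $\Omega$, and $|F|\le e^{-L}$ on $J$, then $|F|\le e^{-c_0L\sigma/\alpha}$ on $[\sigma,\alpha]$.*

**Proof of Proposition 4.** Suppose that $|h_R|\le e^{-L}$ on $J$. Then $|f|\le2e^{-L}$ on $J$.

Write $\mu=|\theta|/\sigma$, which exceeds $1/2$ on $\Omega$. By the choice of $c_1$ and $C_*$, the error in Lemma 3 is at most $10^{-5}$, and the bound in Lemma 4 is at most $10^{-3}\mu$.

Put $Q=1+\|Z_1(\sigma)\|_\circ$, which is finite. Lemma 4 gives $\|A(\sigma)\|_\circ\le2Q$. By Lemmas 4 and 5(a),
$$
\|Z_1(\theta)\|_\circ\le16Q\mu^2+1+10^{-3}\mu\le21Q\mu^2\qquad(\theta\in\Omega).
$$
Since $|\operatorname{tr}(Z^2)|\le\|Z\|_F^2$, Lemma 3 gives $|f(\theta)|\le500Q^2\mu^4$ on $\Omega$. Lemma 6 therefore applies to
$$
F(\theta)=\frac{f(\theta)}{500Q^2}\Big(\frac\sigma\theta\Big)^4 .
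$$
For $\theta\in\{\sigma,2\sigma\}$, it yields $|f(\theta)|\le8000Q^2e^{-c_0K}\le10^{-5}Q^2$.

At these two real points, $Z_1$ is real and symmetric, so $\operatorname{tr}(Z_1^2)=\|Z_1\|_F^2$. Lemma 3 then gives $\|Z_1(\theta)\|_\circ^2\le2\cdot10^{-5}Q^2$, and hence $\|Z_1(\theta)\|_\circ\le Q/200$. Taking $\theta=\sigma$ shows that $Q\le2$. By Lemma 4, $\|A(\theta)-I\|_\circ\le0.02$ at both points. Consequently
$$
\|A(2\sigma)-\tfrac32A(\sigma)+\tfrac12I\|_\circ\le0.05 .
$$

On the other hand, $m-1\ge m/2$ and $4\sigma T=4c_1m\le m/4$. By Lemma 5(b), the same norm is at least $\frac14\sqrt{\mathbb P(\mathcal G)}>0.2$. This is a contradiction. ∎

### A.2 Proof of Theorem 1

Steps 1–3 take place under the hypotheses of Proposition 4. Let $\Pi$ be the Euclidean projection onto $\mathcal Y$. It is continuous and does not depend on $(\theta,z)$.

**Step 1: the ideal sample has almost no bias.** Let $Y$ be an i.i.d. sample from a block with $\theta\in J$. Write $Y=\Sigma^{1/2}W$, where $W$ has independent standard normal entries. Then
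$$
\|Y\|^2\le\|W\|^2+\alpha^{-1}\big(|W^\top u_1|^2+|W^\top u_2|^2\big).
$$
By [19], $\mathbb P(\|W\|>\sqrt{2n}+\sqrt m+t)\le e^{-t^2/2}$. Thus $\|W\|^2\le9n$ except with probability $e^{-n/8}$. If all entries of both vectors $W^\top u_j$ have absolute value at most $\Lambda$, the second term is at most $2\Lambda^3\le n$. The entries of $Y$ have variance at most two. Hence
$$
\mathbb P(Y\notin\mathcal Y)\le e^{-n/8}+4me^{-\Lambda^2/2}+4nme^{-\Lambda^2/4}\le e^{-\Lambda^2/5}.
$$

The vectors $\sqrt\theta\,y_1$ and $\sqrt\theta\,y_2$ are independent and standard normal. So $\mathbb E\Psi_\theta=0$ and $\mathbb E\Psi_\theta^2=2(m^2+m)/m^2\le4$. By Cauchy–Schwarz, $h_*(\theta):=\mathbb E\Psi_\theta(z,\Pi Y)$ satisfies
$$
|h_*(\theta)|\le n^3e^{-\Lambda^2/5}+2e^{-\Lambda^2/10}\le\tfrac12e^{-L}.
$$

**Step 2: one test works against all simulators.** The functions $h_*$ and $h_R$ are continuous on $J$, by Scheffé's lemma. Simulators can be mixed, so the functions $h_*-h_R$ form a convex subset of $C(J)$. By Proposition 4 and Step 1, this set misses the open ball of radius $e^{-L}/2$ about zero.

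The Hahn–Banach theorem gives a signed measure $\nu$ on $J$, with $|\nu|(J)=1$, such that
$$
\int(h_*-h_R)\,d\nu\ge\tfrac12e^{-L}\qquad\text{for every }R .
$$
Draw $\vartheta=(\theta,z)$ with $\theta\sim|\nu|$ and $z$ uniform and independent of $\theta$. Define the score
$$
S(\vartheta,Y)=n^{-3}\,\frac{d\nu}{d|\nu|}(\theta)\,\Psi_\theta(z,\Pi Y)\in[-1,1].
$$
Let $S_*$ be its mean for an ideal sample. Every simulator has mean score at most $S_*-\eta$, where $\eta=e^{-4L}/2$.

For the trajectory $X$ of a block, put $G(X)=\sup_Y\mathbb E[S(\vartheta,Y)\mid X]$. By continuity in $Y$, the supremum may be taken over a countable dense set. Measurable simulators therefore approach it, and
$$
\mathbb E\,G(X)\le S_*-\eta .
$$

**Step 3: independent blocks.** Assume $n\le d$ and $2n\le p$. Use $M=\lfloor p/(2n)\rfloor$ blocks with independent parameters $\vartheta_1,\dots,\vartheta_M$, and leave the remaining nodes isolated.

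For any one block, the rest of the trajectory is independent randomness. The score of that block therefore shows that
$$
\delta_m(T)\ge\eta/2. \tag{2}
$$

Now let $\bar S$ be the average score over the blocks. For an ideal sample, Hoeffding's inequality gives
$$
\mathbb P(\bar S\le S_*-\eta/3)\le e^{-M\eta^2/18}.
$$
For a simulator, condition on the whole trajectory and the whole output. The parameters $\vartheta_i$ remain independent, and each has its posterior law given its own trajectory $X^{(i)}$. The conditional mean of $\bar S$ is therefore at most $M^{-1}\sum_iG(X^{(i)})$.

Apply Hoeffding's inequality once conditionally, and once to the i.i.d. variables $G(X^{(i)})$. This gives $\mathbb P(\bar S>S_*-\eta/3)\le2e^{-M\eta^2/18}$. Averaging over the prior, we obtain
$$
\delta_m(T)\ge1-3e^{-M\eta^2/18}. \tag{3}
$$

**Step 4: choice of parameters.** We take $n=\lceil\Lambda^{C_*}\rceil$, with $L$ between $\frac1{20}\log p$ and $\log(p/\varepsilon)$. Then $\Lambda\le T_0$. If $C\ge20(C_*+1)$, we have
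$$
n\le T_0^{C_*+1}\le d^{1/20}\le p^{1/20}\le e^L .
$$
Also $p>T_0^C\ge4^C$, so a large $C$ makes $p$ and $L$ as large as required. Put $c=c_*/40$.

First let $L=\frac1{20}\log p$. Then $M\ge p^{19/20}/4$ and $\eta^2=p^{-2/5}/4$. By (3),
$$
\delta_m(2cm\log p/\alpha)\ge1-3\exp(-p^{11/20}/288)\ge1-e^{-\sqrt p}.
$$
This proves the second claim. It also proves the first when $\varepsilon\ge1/p$, because then $\log(p/\varepsilon)\le2\log p$.

If $\varepsilon<1/p$, let $L=\frac1{20}\log(1/\varepsilon)$. Then $T\ge cT_0$, and (2) gives $\delta_m(cT_0)\ge\varepsilon^{1/5}/4>\varepsilon$. ∎

### A.3 Proof of Theorem 2

**Lower bounds.** The stationary bound is trivial for $m=1$, and follows from Theorem 1 for $m\ge2$.

Given a cold-start simulator for $m$ samples, run it on a stationary trajectory and prepend $X(0)$ to its output. By Markov's inequality, $X(0)$ is an allowed start except with probability $\varepsilon$. The result is therefore within $2\varepsilon$ of $\pi_\Theta^{\otimes(m+1)}$.

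Apply Theorem 1 with $(m+1,2\varepsilon)$ in place of $(m,\varepsilon)$. This changes $T_0$ by a factor between $1/2$ and $2$. Since $T_0\ge2$, the choices $C'=2C$ and $c'=c/2$ suffice.

**Upper bounds.** We use the calculation behind the randomized Kaczmarz method [18]. In the coordinates $\Theta^{1/2}X$, an update at $i$ applies the projection $I-b_ib_i^\top$ and adds $b_i\xi$, where $b_i=\Theta^{1/2}e_i$ is a unit vector. Let $\Phi$ be the product of these projections up to time $t$. Since $\sum_ib_ib_i^\top=\Theta\succeq\alpha I$, we have $\frac{d}{dt}\mathbb E|\Phi y|^2\le-\alpha\,\mathbb E|\Phi y|^2$. Thus
$$
\mathbb E|\Phi y|^2\le e^{-\alpha t}|y|^2,\qquad \mathbb E\|\Phi\|_F^2\le pe^{-\alpha t}.
$$

Start from $x$ and put $y=\Theta^{1/2}x$. Each update preserves $\mathcal N(0,I)$, so given the clocks the state has law $\mathcal N(\Phi y,I-\Phi\Phi^\top)$. If $\|\Phi\|_F^2\le1/2$, its KL divergence from $\mathcal N(0,I)$ is at most $\frac12(|\Phi y|^2+\|\Phi\|_F^2)$. Using Pinsker's inequality in this case and the trivial bound otherwise, the squared total variation distance is at most $|\Phi y|^2+2\|\Phi\|_F^2$. The transition kernel $\mathcal K_t$ therefore satisfies
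$$
\|\mathcal K_t(x,\cdot)-\pi_\Theta\|_{\rm TV}\le(x^\top\Theta x+2p)^{1/2}e^{-\alpha t/2}.
$$

Take $t=4\log(p/\varepsilon)/\alpha$. From a cold start, output $X(t),X(2t),\dots,X(mt)$. Couple these states one at a time with an i.i.d. sample, as in [1]. The total error is at most
$$
\|\mathcal K_t(x,\cdot)-\pi_\Theta\|_{\rm TV}+(m-1)\,\mathbb E_{X\sim\pi_\Theta}\|\mathcal K_t(X,\cdot)-\pi_\Theta\|_{\rm TV}
\le m\sqrt{3p/\varepsilon}\,(\varepsilon/p)^2\le\varepsilon ,
$$
since $m\le p$. From a stationary start, output $X(0),X(t),\dots,X((m-1)t)$. ∎

### A.4 Proof of Theorem 3

Put $E=\Theta'-\Theta$ and $I_0=\operatorname{tr}(E\Sigma E)$. The two KL divergences between $\pi_\Theta$ and $\pi_{\Theta'}$ sum to $\frac12\operatorname{tr}(E\Sigma E\Sigma')$. Since $\Sigma'\preceq I/\alpha$,
$$
D_{\rm KL}(\pi_\Theta\|\pi_{\Theta'})\le I_0/(2\alpha).
$$
An update at $i$ contributes $\frac12(E\Sigma E)_{ii}$ to the chain rule for the trajectory. Hence
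$$
D_{\rm KL}(P^T_\Theta\|P^T_{\Theta'})=D_{\rm KL}(\pi_\Theta\|\pi_{\Theta'})+TI_0/2\ \ge\ (1+\alpha T)\,D_{\rm KL}(\pi_\Theta\|\pi_{\Theta'}).
$$
This proves (a).

For (b), take two models with the single edge $\Theta_{12}=-(1-\theta)$, where $\theta$ is $\alpha$ or $\alpha(1+\eta)$, and $\eta=C_1/\sqrt m\le1$. The variance of $(X_1+X_2)/\sqrt2$ is $1/\theta$. For a large absolute constant $C_1$, Chebyshev's inequality shows that the two $m$-sample laws are at total variation distance at least $0.9$.

A simulator with error $1/4$ then forces the trajectory laws to be at distance at least $0.4$. Here $I_0\le2\alpha\eta^2$, so their KL divergence is at most $\eta^2(1+\alpha T)$. Pinsker's inequality gives $1+\alpha T\ge0.32\,m/C_1^2$. ∎

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

The two cliques evolve independently, and multiplying $X_v$ by $s_v$ removes the signs. It suffices to treat one clique with all signs positive. There $\Theta=(1+\beta)I-\beta\mathbf 1\mathbf 1^\top$, and inversion gives
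$$
\Sigma e_v=e_v+q(\mathbf 1-\theta e_v),\qquad q=\frac{\rho}{\theta(n-\theta)} .
$$
Given the clocks, $x$ is a centered Gaussian vector. Also $X(t)\sim\pi_\Theta$ for every $t$, because each update preserves $\pi_\Theta$.

Fix $a\in v$, and let $\tau=t_a+\ell_a$. For $t\ge t_a$, put $u(t)=\operatorname{Cov}(X(t),x_a)$, so that $u(t_a)=\Sigma e_v$. A ring at $w$ performs the noiseless update
$$
u_w\leftarrow u_w-(\Theta u)_w=\beta\sum_{w'\ne w}u_{w'} .
$$
Since $\Theta\Sigma e_v=e_v$, the vector $u$ does not change before $\tau$. From $\tau$ onward it equals $qU(t)$, where $U$ follows the noiseless updates from $U(\tau)=\mathbf 1-\theta e_v$. Thus $\Delta_{aa}=q\rho$, and for $b\ne a$ with $t_b\ge t_a$,
$$
\Delta_{ab}=\begin{cases}q,&t_b<\tau,\\ q\,U_{v(b)}(t_b),&t_b\ge\tau .\end{cases}
$$

These expressions are analytic on $\Omega$. There $|\rho|<1$, so $\|U(t)\|_\infty\le1$. Hence $|\Delta_{ab}|\le|q|\le4\Lambda/n$. Moreover $n\theta q=\rho+O(1/n)$.

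Let $\bar U$ be the average of the coordinates of $U$. Its drift is exactly $-\theta\bar U$. Its jumps have size at most $2/n$ and occur at total rate $n$. Therefore
$$
N(t)=\bar U(t)-\bar U(\tau)+\theta\int_\tau^t\bar U(t')\,dt'
$$
is a martingale after the stopping time $\tau$. Doob's inequality bounds $N^*=\sup_{\tau\le t\le\tau+T}|N(t)|$ by $\mathbb E(N^*)^2\le16T/n$. Solving for $\bar U$ gives
$$
\bar U(t)=\Big(1-\frac\theta n\Big)e^{-\theta(t-\tau)}+N(t)-\theta\int_\tau^te^{-\theta(t-t')}N(t')\,dt' .
$$

If $t_b>\tau$, the update rule gives $U_{v(b)}(t_b)=\rho\,\bar U(t_b-)+O(1/n)$. So for every $b$ at another site of the clique with $t_b\ge t_a$,
$$
|n\theta\Delta_{ab}-\chi_{ab}|\le O(1/n)+(1+2T)N^* .
$$
Apply this with $a$ equal to each of the first $\Lambda^2$ values at $v$ and at $w$. Squaring, summing over the at most $\Lambda^2$ values at the other site, and taking expectations proves the claim. ∎

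### B.2 Proof of Lemma 2

Let $\mathcal D$ be the closed complex disc with diameter $[-\lambda/2,1+\lambda/2]$. The eigenvalues $\delta_i$ of $\Delta$ lie in $[\lambda-1,1/\lambda]$. For $\zeta\in\mathcal D$, the numbers $\kappa_i=1+\zeta\delta_i$ therefore satisfy
$$
\operatorname{Re}\kappa_i\ge\lambda/2,\qquad|\operatorname{Im}\kappa_i|\le|\delta_i| .
$$
The formula for the Gaussian density thus extends $\mathrm{LR}_{\zeta\Delta}(x)$ analytically in $\zeta$ to a neighborhood of $\mathcal D$.

A one-dimensional Gaussian density with complex variance $\kappa$ has $L^1$ norm $(|\kappa|/\operatorname{Re}\kappa)^{1/2}$. Hence, on $\mathcal D$,
$$
\|\mathrm{LR}_{\zeta\Delta}\|_{L^1(\varphi)}\le\prod_i(1+4\delta_i^2/\lambda^2)^{1/4}\le e^{\lambda^{-4}} .
$$
The density with covariance $I+\zeta\Delta$ solves the heat equation $\partial_\zeta=\frac12\sum_{a,b}\Delta_{ab}\partial_a\partial_b$. So the Taylor coefficients of $\mathrm{LR}_{\zeta\Delta}$ at $\zeta=0$ are the $H_k(\Delta)$.

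Let $G_1,G_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $\lambda/2$. Their generating function is
$$
\zeta(\xi)=\frac{(\lambda/2)\,\xi}{1-(1-\lambda/2)\xi}.
$$
Put $R_0=1+\lambda^2/8$. This real Möbius map has no pole in $|\xi|\le R_0$, and it satisfies $\zeta(-R_0)\ge-\lambda/2$ and $\zeta(R_0)\le1+\lambda/2$. It therefore maps that disc into $\mathcal D$.

Write $\mathrm{LR}_{\zeta(\xi)\Delta}=\sum_iF_i\xi^i$. Cauchy's formula gives $\|F_i\|_{L^1(\varphi)}\le e^{\lambda^{-4}}R_0^{-i}$. Composing the two power series gives
$$
\sum_{i\le D}F_i=\sum_{k\le D}\mathsf w_kH_k(\Delta),\qquad \mathsf w_k=\mathbb P(G_1+\dots+G_k\le D).
$$
Since $\zeta(1)=1$, the approximation error is at most $8\lambda^{-2}e^{\lambda^{-4}}R_0^{-D}$. Also $1-\mathsf w_2\le2(1-\lambda/2)^{\lfloor D/2\rfloor}$. For small $\lambda$, both bounds are at most $e^{-1/\lambda}$. ∎

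### B.3 Proof of Lemma 3

**Step 1: definition of $f$.** Take $\lambda=\Lambda^{-4}$ in Lemma 2, so that $D\le\mathrm{poly}$. Define
$$
f(\theta)=\mathbb E_0\Big[\mathbf 1_{\mathcal G}\,\Psi_\theta(z,Y)\sum_{k\le D}\mathsf w_kH_k(\Delta^s(\theta))\Big].
$$
The law under $\mathbb E_0$ does not depend on $\theta$. By Lemma 1 and dominated convergence, $f$ is analytic on $\Omega$.

We check the hypotheses of Lemma 2 on $\mathcal G$, for $\theta\in J$. The vector $x$ has at most $2n\Lambda^2$ entries, so $\|\Delta^s\|_F\le8\Lambda^3\le1/\lambda$. The quadratic form $x^\top(I+\Delta^s)^{-1}x$ equals $X(0)^\top\Theta X(0)$ plus the sum of the squared innovations. By Cauchy–Schwarz, the squared innovation of the value $a$ is at most $2x_a^2+2|x|^2/(n-1)$. The form is therefore at most
$$
\Big(2+\frac{4n\Lambda^2}{n-1}\Big)|x|^2\le\Lambda^4|x|^2 ,
$$
which gives $I+\Delta^s\succeq\lambda I$.

Now $h_R(\theta)=\mathbb E_0[\Psi_\theta\,\mathrm{LR}_{\Delta^s}]$. By (1) and Lemma 2, on $J$ we have
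$$
|f-h_R|\le n^3\big(\mathbb P(\mathcal G^c)+e^{-\Lambda^4}\big)\le e^{-L}.
$$

**Step 2: averaging over the signs.** Fix $\theta\in\Omega$, the partition, and clocks in $\mathcal G$. We have
$$
\theta y_jy_j^\top-I=B_j+\frac\theta n\sum_{\substack{v,w\in V_j\\ v\ne w}}s_vs_wY_vY_w^\top .
$$
Write $s_S=\prod_{v\in S}s_v$. Then $\Psi_\theta=\sum_S\widehat\Psi_S(Y)\,s_S$, where $S$ meets each clique in zero or two sites. If $|S|=2l$, then $|\widehat\Psi_S|\le\mathrm{poly}\cdot n^{-l}$ on $\mathcal Y$.

The signs are independent of $(x,Y)$. Averaging over them replaces $s_SH_k(\Delta^s)$ by
$$
H_{k,S}=\mathbb E_s[s_SH_k(\Delta^s)].
$$
This average keeps exactly those sequences $(a_1,\dots,a_{2k})$ for which $S$ is the set of sites occurring an odd number of times. Such a sequence requires $k\ge l$, and it uses at most $k-l$ sites outside $S$. For $k\ge1$ there are thus at most $(2n)^{k-l}(2k\Lambda^2)^{2k}$ such sequences.

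Orthogonality of Hermite polynomials gives, for any complex array $c$,
$$
\Big\|\sum c_{a_1\dots a_{2k}}\frac{\partial_{a_1}\cdots\partial_{a_{2k}}\varphi}{\varphi}\Big\|_{L^2(\varphi)}^2\le(2k)!\sum|c_{a_1\dots a_{2k}}|^2 .
$$
Since $(2k)!\le(2^kk!)^2$, we obtain, for $1\le k\le D$,
$$
\|H_{k,S}\|_{L^2(\varphi)}\le\Big(\frac{4\Lambda}n\Big)^k(2k\Lambda^2)^k(2n)^{(k-l)/2}\le\Big(\frac{\mathrm{poly}}{\sqrt n}\Big)^kn^{-l/2}.
$$

There are at most $(2n)^{2l}$ sets of size $2l$. So the terms with given $k$ and $l\in\{0,1,2\}$ contribute at most
$$
\mathrm{poly}\cdot n^{l/2}\big(\mathrm{poly}/\sqrt n\big)^k
$$
to $f$. Summing the geometric series, the terms with $k>l$ contribute at most $\mathrm{poly}/\sqrt n$ in total. The terms with $k=l$ contribute at most $\mathrm{poly}$. Replacing their weights by one therefore costs at most $\mathrm{poly}\cdot e^{-\Lambda^4}\le\mathrm{poly}/n$.

It remains to evaluate the terms with $k=l$. Put $\Gamma_{vw}=\sum_{a\in v,\,b\in w}\Delta_{ab}x_ax_b$. Then
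$$
H_{0,\emptyset}=1,\qquad H_{1,\{v,w\}}=\Gamma_{vw},\qquad H_{2,\{v,w,v',w'\}}=\Gamma_{vw}\Gamma_{v'w'} .
$$
In the last identity $v,w\in V_1$ and $v',w'\in V_2$. The other pairings vanish, because $\Delta$ is zero between the cliques. Hence
$$
f(\theta)=\tfrac1m\mathbb E_0\big[\mathbf 1_{\mathcal G}\operatorname{tr}(\widetilde Z_1\widetilde Z_2)\big]+O\Big(\frac{\mathrm{poly}}{\sqrt n}\Big),\qquad
\widetilde Z_j=B_j+\frac\theta n\sum_{\substack{v,w\in V_j\\ v\ne w}}\Gamma_{vw}Y_vY_w^\top . \tag{4}
$$

**Step 3: averaging over the partition.** On $\mathcal Y$ we have $\|Y_vY_w^\top\|_F\le\Lambda^3$. For $v\ne w$, the products $x_ax_b$ with $a\in v$ and $b\in w$ are orthonormal given the clocks. Lemma 1 and Minkowski's inequality therefore give
$$
\|\widetilde Z_j-Z_j\|_\circ\le\mathrm{poly}/\sqrt n,\qquad \|Z_j\|_\circ\le\mathrm{poly}.
$$

Condition on the clocks, $x$ and $Y$. The variables $\gamma_i$ remain independent and uniform, and $\chi$ does not depend on them. Flipping all the $\gamma_i$ exchanges $Z_1$ and $Z_2$, so these two matrices have the same conditional mean.

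Flipping a single $\gamma_i$ affects two terms of $B_j$ and at most $4n$ terms of the double sum in $Z_j$. The change has $\|\cdot\|_\circ$-norm at most $\mathrm{poly}/n$. The Efron–Stein inequality, applied to each entry, gives
$$
\|Z_1-Z_2\|_\circ\le\mathrm{poly}/\sqrt n .
$$
By Cauchy–Schwarz, replacing both $\widetilde Z_1$ and $\widetilde Z_2$ by $Z_1$ in (4) costs at most $\mathrm{poly}/\sqrt n$. ∎

### B.4 Proof of Lemma 4

Let $\bar Y$ consist of the rows of $Y$ in $V_1$, so that $\|\bar Y\|^2\le10n$. Define an $n\times n$ matrix $W$ by $W_{vv}=0$ and
$$
W_{vw}=\sum_{a\in v,\,b\in w}\big(\chi_{ab}-e^{-\theta|t_a-t_b|}\big)x_ax_b\qquad(v\ne w).
$$
Then
$$
Z_1-(A-I)=\frac\theta n\bar Y^\top\bar Y+\frac1{n^2}\bar Y^\top W\bar Y-A_{\rm diag},
$$
where $A_{\rm diag}$ collects the terms of $A$ with $v(a)=v(b)$. Minkowski's inequality gives $\|A_{\rm diag}\|_\circ\le\mathrm{poly}/n$. The first term has $\|\cdot\|_\circ$-norm at most $10|\theta|$. The second has Frobenius norm at most $10\|W\|_F/n$.

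Since $|1-\rho|$ and $|1-\rho^2|$ are at most $2|\theta|$, and $\operatorname{Re}\theta>\sigma/2$, we have for $t_a\le t_b$
$$
\big|\chi_{ab}-e^{-\theta(t_b-t_a)}\big|\le|\theta|(2+\ell_a)\,e^{-\sigma(t_b-t_a-\ell_a)_+/2}.
$$
Condition on the clock at $v$. The values at $w$ are born at time zero and at the points of an independent Poisson process of rate one. Hence
$$
\mathbb E_0\Big[\sum_{b\in w:\ t_b\ge t_a}e^{-\sigma(t_b-t_a-\ell_a)_+}\ \Big|\ \text{clock at }v\Big]\le1+\ell_a+\frac1\sigma .
$$
There are $1+T$ values at $v$ in expectation. Each lifetime is a standard exponential variable, independent of its birth time. Treating the pairs with $t_b<t_a$ symmetrically, we get
$$
\mathbb E_0|W_{vw}|^2=O\big(|\theta|^2(1+T)/\sigma\big)=O\big(c_1m|\theta|^2/\sigma^2\big).
$$
So the second term has $\|\cdot\|_\circ$-norm $O(\sqrt{c_1}\,|\theta|/\sigma)$, with an absolute constant. The first term obeys the same bound, because $\sigma\le c_1\le\sqrt{c_1}$. ∎

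### B.5 Proof of Lemma 5

Put $\hat g(\omega)=\sum_ag_ae^{-i\omega t_a}$. For $\operatorname{Re}\theta>0$,
$$
A(\theta)=\frac1{2\pi}\int_{\mathbb R}\frac{2\theta}{\theta^2+\omega^2}\,\hat g(\omega)\hat g(\omega)^*\,d\omega . \tag{5}
$$

**(a)** We have
$$
|\theta^2+\omega^2|\ge|\theta|\operatorname{Re}\Big(\theta+\frac{\omega^2}\theta\Big)=\frac{\operatorname{Re}\theta}{|\theta|}\,(|\theta|^2+\omega^2).
$$
On $\Omega$, the ratio of the weight in (5) at $\theta$ to the weight at $\sigma$ therefore has modulus at most
$$
\frac{|\theta|}\sigma\cdot\frac{|\theta|}{\operatorname{Re}\theta}\cdot\frac{\sigma^2+\omega^2}{|\theta|^2+\omega^2}\le8\Big(\frac{|\theta|}\sigma\Big)^2=:\kappa .
$$
By Cauchy–Schwarz, $|y^*A(\theta)y'|\le\kappa\,|A(\sigma)^{1/2}y|\,|A(\sigma)^{1/2}y'|$ for all $y,y'\in\mathbb C^m$. Thus $A(\theta)=A(\sigma)^{1/2}NA(\sigma)^{1/2}$ for some $N$ with $\|N\|\le\kappa$. Hölder's inequality for Schatten norms, with exponents $(4,\infty,4)$, gives (a).

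**(b)** For $y\in\mathbb R^m$, put $\Phi_y(t)=\sum_{t_a\le t}y^\top g_a$. Impose the linear condition $\sum_ay^\top g_a=0$. Then $\Phi_y$ is supported in $[0,T]$, and $y^\top\hat g(\omega)=i\omega\widehat\Phi_y(\omega)$. For real $\theta>0$, equation (5) and Plancherel's identity give
$$
y^\top A(\theta)y=2\theta\|\Phi_y\|_{L^2}^2-\theta^2\iint e^{-\theta|t-t'|}\Phi_y(t)\Phi_y(t')\,dt\,dt' .
$$
The double integral is nonnegative, so $y^\top A(\sigma)y\le2\sigma\|\Phi_y\|_{L^2}^2$.

The operator on $L^2[0,T]$ with kernel $\sigma e^{-2\sigma|t-t'|}$ is positive semidefinite and has trace $\sigma T$. At most $4\sigma T$ of its eigenvalues exceed $1/4$. If $\Phi_y$ is orthogonal to the corresponding eigenfunctions, then $y^\top A(2\sigma)y\ge3\sigma\|\Phi_y\|_{L^2}^2$.

Hence $A(2\sigma)-\frac32A(\sigma)$ is nonnegative on a subspace of dimension at least $m-1-4\sigma T$. By the min-max principle, $A(2\sigma)-\frac32A(\sigma)+\frac12I$ has at least that many eigenvalues greater than or equal to $1/2$. ∎

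### B.6 Proof of Lemma 6

The map
$$
\xi(\theta)=\frac{\theta-\sigma/2}{2-\sigma/2-\theta}
$$
sends $\Omega$ onto the right half-plane, and is increasing on $\Omega\cap\mathbb R$. Put $\xi_0=\xi(\alpha)$. Then $\xi_0\le\alpha$, $\xi(\sigma)\ge\sigma/4$ and $\xi(3\alpha/2)\ge\frac32\xi_0$.

The coordinate $\zeta=(\xi_0-\xi)/(\xi_0+\xi)$ identifies $\Omega$ with the unit disc. The image of $J$ contains $[-1/5,0]$. For $\theta\in[\sigma,\alpha]$, we have $\zeta\in[0,1)$ and
$$
1-\zeta=\frac{2\xi}{\xi_0+\xi}\ge\frac\xi{\xi_0}\ge\frac\sigma{4\alpha}.
$$

Let $\omega$ be the function that is continuous on the closed unit disc, harmonic off $[-1/5,0]$, equal to one on that segment, and equal to zero on the unit circle. Its minimum $c_2$ over $|\zeta|\le1/2$ is a positive absolute constant. On $1/2\le|\zeta|\le1$, the maximum principle gives $\omega(\zeta)\ge c_2\log(1/|\zeta|)/\log2$. Thus $\omega(\zeta)\ge c_2(1-|\zeta|)$ on the whole disc.

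The function $\log|F|$ is subharmonic and nonpositive, and it is at most $-L$ on the segment. The maximum principle gives $\log|F|\le-L\omega$; this is the two-constants theorem [16]. The lemma follows with $c_0=c_2/4$. ∎
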